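\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\OO{\mathcal{O}}
\def\CC{\mathcal{C}}
\def\MM{\mathcal{M}}
\def\AAA{\mathcal{A}}
\def\fa{\mathfrak{a}}
\def\ii{{\rm i}}
\def\be{\mathbf{e}}
\def\epm{\epsilon_{\rm mach}}
\def\norm#1{\left\|{#1}\right\|}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Fast harmonic polynomial transforms on the deltoid and on every root system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give quasi-linear transforms for the Jacobi polynomials of Heckman and Opdam, which include the orthogonal polynomials on the deltoid and in general do not separate into univariate factors. Fix an irreducible root system of rank at least two. For all real multiplicities in the open range where the weight is integrable, an expansion with $N$ coefficients is converted to and from its Fourier series exactly in $\OO(N\log^2N)$ operations. For fixed multiplicities and any fixed $A$, the conversions take $\OO(N\log N)$ operations to normwise accuracy $N^{-A}$, and words of $\OO(\log N)$ bits suffice. The algorithms use $\OO(N)$ words of storage and no pre-computation. In particular, for fixed parameters and inverse-polynomial accuracy, degree-$n$ expansions on the deltoid and on Koornwinder's region bounded by two lines and a parabola are transformed in $\OO(n^2\log n)$ operations.

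{\em Keywords}: deltoid, Heckman--Opdam polynomials, connection problem, divide-and-conquer, affine Weyl group.
\end{abstract}

\section{Introduction}

Fast transforms for bivariate orthogonal polynomials are usually assembled from univariate ones. On the sphere, the disk and the triangle, the basis separates into layers of weighted Jacobi polynomials, and each layer has its own connection problem~\cite{RT,Sl19}. Slevinsky~\cite{Sl17} links these layers dyadically to reduce the pre-computation, and names the deltoid among the applications. The deltoid polynomials, however, are not products of univariate Jacobi polynomials, and no algorithm for them is given there. The same obstacle arises on the region bounded by two lines and a parabola. These are the last two of Koornwinder's seven classes~\cite{Ko}. They are the cases $A_2$ and $BC_2$ of the Jacobi polynomials that Heckman and Opdam attach to a root system~\cite{HS,Op95}. That family also contains the Jack polynomials and the zonal spherical functions of simply connected compact symmetric spaces.

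In one variable, the Legendre--Chebyshev problem is solved in linear time at fixed precision~\cite{AR}, and any three-term recurrence gives an exact $\OO(N\log^2N)$ transform~\cite{DHR,BSS}. The latter result extends to recurrences of bounded width in one index~\cite{DS}. For root systems of higher rank, the FFT applies to the Chebyshev multiplicities $k=0$ and $k=1$~\cite{LSX,PR,RM,Se}, and shift operators~\cite{Op89} move between integer multiplicities. This leaves out even Lebesgue measure on the deltoid, which is $k=\frac12$. For general $k$, one works with the dense triangular matrix of connection coefficients~\cite{DES}, at a cost at least quadratic in $N$. Other multivariate algorithms~\cite{BPY,YFO} rely on a product form of the basis. We know of no earlier quasi-linear transform for general multiplicities in rank two or more.

In this work, we solve the connection problem for every irreducible root system of rank at least two, in both directions. Theorem~\ref{thm:main} gives an exact $\OO(N\log^2N)$ algorithm whose cost does not depend on the multiplicities. For fixed multiplicities it also gives an $\OO(N\log N)$ algorithm with any fixed inverse-polynomial accuracy, and it bounds the rounding errors of both.

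The substitute for separation of variables is the affine Weyl group. The intertwiners of Knop and Sahi~\cite{KS,Sa} relate neighbouring nonsymmetric polynomials by short elements of its group algebra. Products in that algebra are convolutions, so the divide-and-conquer scheme of Driscoll, Healy and Rockmore~\cite{DHR} can be run on a lattice of any dimension. To remove a logarithm, we use this scheme only near the walls of the root system and replace it elsewhere by finitely many FFTs. A division into asymptotic and boundary regions is familiar in one variable~\cite{HT,Sl18}. Here the asymptotic formula is derived from the trigonometric Knizhnik--Zamolodchikov system~\cite{Ch,Ma}.

\section{Fundamentals}

Let $R$ be an irreducible crystallographic root system, reduced or of type $BC$, that spans a Euclidean space $\fa$ of dimension $r\ge2$. Let $R_+$ be the positive roots, $\alpha_1,\ldots,\alpha_r$ the simple roots, $W$ the Weyl group, and $\alpha^\vee=2\alpha/(\alpha,\alpha)$. The root lattice is $Q$, and $Q_+$ consists of the non-negative integer combinations of simple roots. We write $\mu\le\lambda$ if $\lambda-\mu\in Q_+$. The weight lattice is $P$, the dominant weights $P_+$ are generated by $\omega_1,\ldots,\omega_r$, and $\lambda_+$ is the dominant element of $W\lambda$. Define $\zeta\in\fa$ by $(\alpha_j,\zeta)=1$ for all $j$, and put $\hgt\mu=(\mu,\zeta)$.

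For $z\in\fa_{\mathbb C}$, let $e^\lambda(z)=\exp(\lambda,z)$ and $(wf)(z)=f(w^{-1}z)$. The torus $T$ is $\ii\fa$ modulo the common periods of the $e^\lambda$, $\lambda\in P$, with coordinates given by $e^{\omega_j}=\exp(\ii\theta_j)$. The grid $\Gamma_M\subset T$, on which every $\theta_j$ is a multiple of $2\pi/M$, is $W$-invariant. For a trigonometric polynomial $f$, $\norm f_1$ is the sum of the moduli of its Fourier coefficients.

A multiplicity is a $W$-invariant function $k:R\to\mathbb R$, extended by zero. It defines:
\[
\delta_k=\prod_{\alpha\in R_+}|1-e^{-\alpha}|^{2k_\alpha},\qquad \rho_k=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha,\qquad \langle f,g\rangle=\frac{\int_T\overline fg\,\delta_k\,{\rm d}\theta}{\int_T\delta_k\,{\rm d}\theta},
\]
with induced norm $\norm\cdot_k$. We call $k$ {\em admissible} if it lies in the interior of the set where $\delta_k$ is integrable. By H\"older's inequality, the admissible set is convex and contains every $k\ge0$. All multiplicities below are admissible.

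\begin{definition}
Write $\mu\prec\lambda$ if $\mu_+<\lambda_+$, or if $\mu_+=\lambda_+$ and $\mu>\lambda$. For $\lambda\in P$, the nonsymmetric Jacobi polynomial $E_\lambda$ is $e^\lambda$ minus its orthogonal projection onto ${\rm span}\{e^\mu:\mu\prec\lambda\}$. For $\lambda\in P_+$, the Jacobi polynomial $P_\lambda$ is $\sum_{\mu\in W\lambda}e^\mu$ minus its orthogonal projection onto ${\rm span}\{e^\mu:\mu_+<\lambda\}$. A tilde denotes division by the norm $\norm\cdot_k$.
\end{definition}

For $\xi\in\fa$ and $\gamma\in R$, let $t_\gamma=k_\gamma(\gamma,\xi)\left[(1-e^{-\gamma})^{-1}(1-s_\gamma)-\frac12\right]$. The Cherednik operator is $D_\xi=\partial_\xi+\sum_{\gamma\in R_+}t_\gamma$. With $u_\gamma=1/(e^\gamma-1)$, we have for $\gamma\in R_+$ and $w\in W$:
\begin{gather}
t_\gamma=k_\gamma(\gamma,\xi)\left[\tfrac12+u_\gamma-(1+u_\gamma)s_\gamma\right],\qquad t_{-\gamma}=k_\gamma(\gamma,\xi)\left[\tfrac12+u_\gamma-u_\gamma s_\gamma\right],\label{eq:t}\\
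wD_{w^{-1}\xi}w^{-1}=\partial_\xi+\sum_{\gamma\in wR_+}t_\gamma.\label{eq:conj}
\end{gather}

\begin{theorem}[Heckman and Opdam; see {\cite[\S2]{Op95}} and {\cite[Part I]{HS}}]\label{thm:HO}
Let $k\ge0$. The operators $D_\xi$ preserve trigonometric polynomials and are symmetric on them. The $E_\lambda$ are pairwise orthogonal, and:
\[
D_\xi E_\lambda=(\lambda^\sharp,\xi)E_\lambda,\quad{\rm where}\quad \lambda^\sharp=\lambda-\rho_k+\sum_{\alpha\in R_+,\ (\lambda,\alpha)>0}k_\alpha\alpha.
\]
Furthermore, $(\lambda,\lambda+2\rho_k)\norm{P_\lambda}_k^2=\norm{\nabla P_\lambda}_k^2$.
\end{theorem}

The moments $\hat\delta_\nu=\langle1,e^\nu\rangle$ are real, and they are analytic in $k$ on the admissible set. Gram determinants do not vanish there, so the coefficients of $E_\lambda$ and $P_\lambda$ are analytic too. Hence Theorem~\ref{thm:HO} holds for every admissible $k$.

\subsection{The connection problem}

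Let $\Lambda_n=\{\lambda\in P:|\lambda|\le n\}$ and $N=\#\Lambda_n\asymp n^r$. Since $\mu\prec\lambda$ implies $|\mu|\le|\lambda|$, there is an invertible real $N\times N$ matrix $\CC$ with:
\[
\tilde E_\lambda=\sum_{\mu\in\Lambda_n}\CC_{\mu,\lambda}e^\mu,\qquad\lambda\in\Lambda_n.
\]
The {\em forward transform} applies $\CC$, and the {\em inverse transform} applies $\CC^{-1}$. For $W$-invariant functions, the same terms denote the passage from coefficients in the basis $\tilde P_\lambda$ to Fourier coefficients and back.

An operation is an arithmetic operation, a square root, or an operation on indices. We also use $\OO(n)$ values of elementary functions, such as roots of unity. All counts start from $k$, $n$ and the input vector $c$, so they include every set-up cost.

\begin{theorem}\label{thm:main}
Let $R$ be irreducible of rank at least two and let $k$ be admissible. The following hold for the forward and inverse transforms, symmetric or nonsymmetric.
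\begin{enumerate}
\item They can be computed exactly in $\OO(N\log^2N)$ operations and $\OO(N)$ words. The constants depend only on $R$.
\item For any $A>0$, they can be computed with $2$-norm error at most $N^{-A}\norm c_2$ in $\OO(N\log N)$ operations and $\OO(N)$ words. The constants depend on $R$, $k$ and $A$.
\item There is $C=C(R,k,A)$ such that, in floating-point arithmetic with unit roundoff $\epm\le N^{-C}$ and without underflow or overflow, both algorithms have error at most $2N^{-A}\norm c_2$.
\end{enumerate}
\end{theorem}

One more FFT passes between Fourier coefficients and values on a grid $\Gamma_M$ with $M\asymp n$. A forward transform for $k$ followed by an inverse transform for $k'$ solves the connection problem between two multiplicities.

\begin{corollary}
Consider Koornwinder's orthogonal polynomials~\cite{Ko} for either of these weights:
\begin{enumerate}
\item $(27-18|z|^2+8\,{\rm Re}\,z^3-|z|^4)^\alpha$ on the deltoid, with $\alpha>-\frac56$;
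\item $(1-u+v)^\alpha(1+u+v)^\beta(u^2-4v)^\gamma$ on the region bounded by two lines and a parabola, with $\alpha,\beta,\gamma>-1$ and $\alpha+\gamma,\beta+\gamma>-\frac32$.
\end{enumerate}
Synthesis and analysis of degree-$n$ expansions, on the image of a grid $\Gamma_M$ with $M\asymp n$, cost $\OO(n^2\log^2n)$ operations exactly. For fixed parameters and fixed $A$, they cost $\OO(n^2\log n)$ operations to accuracy $n^{-A}$.
\end{corollary}
\begin{proof}
The first family is $P_\lambda$ for $A_2$ with $k=\alpha+\frac12$. The second is $P_\lambda$ for $BC_2$ with multiplicities $\alpha-\beta$, $\gamma+\frac12$ and $\beta+\frac12$ on the short, medium and long roots. The stated ranges are open ranges of integrability, and degree at most $n$ implies $|\lambda|=\OO(n)$.
\end{proof}

From now on, $C$ denotes a constant that may change between occurrences. Bounds on norms and errors may depend on $k$. Operation counts in Section~\ref{sec:dac} do not.

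\subsection{Neighbouring polynomials}

Let $\beta$ be the highest short root, and put $\alpha_0=-\beta$. Define:
\[
a_0(\lambda)=1-(\lambda,\beta^\vee),\quad\kappa_0=k_\beta,\qquad a_i(\lambda)=(\lambda,\alpha_i^\vee),\quad\kappa_i=k_{\alpha_i}+2k_{2\alpha_i}\quad(1\le i\le r).
\]
The reflections $s_i\lambda=\lambda-a_i(\lambda)\alpha_i$, $0\le i\le r$, generate the affine Weyl group $G=W\ltimes Q$. It acts on trigonometric polynomials by $ge^\lambda=e^{g\lambda}$. Translation by $\nu$ acts as multiplication by $e^\nu$, so the action is unitary.

\begin{lemma}\label{lem:int}
Let $a_i(\lambda)\ne0$. Then $b=\kappa_i/a_i(\lambda^\sharp)$ is defined, $|b|<1$, and:
\begin{equation}\label{eq:int}
\tilde E_{s_i\lambda}=\frac{s_i+b}{\sqrt{1-b^2}}\,\tilde E_\lambda,\qquad \norm{E_{s_i\lambda}}_k^2=(1-b^2)^{{\rm sign}\,a_i(\lambda)}\norm{E_\lambda}_k^2.
\end{equation}
Furthermore, $\artanh|b|\le C/|a_i(\lambda)|$.
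\end{lemma}

For reduced root systems and generic $k$, this recursion is due to Sahi~\cite{Sa}. Appendix~\ref{app} follows his argument and extends it to type $BC$ and to all admissible $k$.

The lemma reduces all four transforms to {\em dominant sums} $\sum_{\lambda\in P_+\cap\Lambda_n}c_\lambda\tilde E_\lambda$, their transposes, and the moments. There are three reductions.

Firstly, any $\lambda$ is reached from $\lambda_+$ by at most $|R_+|$ simple reflections, each of which moves the weight. Thus $\tilde E_\lambda=\sigma\tilde E_{\lambda_+}$, where $\sigma\in\mathbb R[W]$ has bounded coefficients and costs $\OO(1)$ operations. Every expansion therefore has the form $\sum_{w\in W}wf_w$ with dominant sums $f_w$.

Secondly, the definitions give $\tilde P_\lambda=\sum_{\mu\in W\lambda}x_\mu\tilde E_\mu$ with $\sum x_\mu^2=1$. The coefficient of the antidominant weight is positive. Since $s_i\tilde P_\lambda=\tilde P_\lambda$ for $i\ge1$, Eq.~\eqref{eq:int} gives $x_{s_i\mu}=x_\mu\sqrt{(1+b)/(1-b)}$ whenever $s_i\mu\ne\mu$. This determines the $x_\mu$ in $\OO(1)$ operations. The symmetric transforms are thus the nonsymmetric ones composed with a sparse isometry or its transpose.

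Thirdly, let $\MM_{\mu,\nu}=\hat\delta_{\nu-\mu}$. Orthonormality says that:
\begin{equation}\label{eq:inverse}
\CC^{-1}=\CC^\top\MM.
\end{equation}
Given the moments, $\MM$ is a convolution and is applied by the FFT.

\section{Divide-and-conquer in the affine Weyl group}\label{sec:dac}

An element of the group algebra $\mathbb C[G]$ has the form $\tau=\sum_{w\in W}\tau_ww$, where each $\tau_w$ is a trigonometric polynomial with exponents in $Q$. The product is:
\begin{equation}\label{eq:prod}
(\sigma\tau)_u(x)=\sum_{vw=u}\sigma_v(x)\,\tau_w(v^{-1}x).
\end{equation}
Let $\deg\tau$ be the greatest length of an exponent in $\tau$, and let $\norm\tau_1=\sum_w\norm{\tau_w}_1$. The degree is subadditive, the norm is submultiplicative, and $\norm{\tau f}_1\le\norm\tau_1\norm f_1$. By the FFT, a product of elements of degree $\OO(\ell)$ costs $\OO(\ell^r\log2\ell)$ operations.

\subsection{Divide}

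Let $\nu_j$ be the least positive multiple of $\omega_j$ in $Q$. Every dominant weight is uniquely $\lambda=\lambda^\circ+\sum_jm_j\nu_j$, where $m\in\mathbb N_0^r$ and $\lambda^\circ$ lies in a fixed finite set of dominant weights. We treat each $\lambda^\circ$ separately and write $\tilde E_m$ and $c_m$ for $\tilde E_\lambda$ and $c_\lambda$. After padding with zeros, $m\in[0,K)^r$, where $K\asymp n$ is a power of two. The initial polynomial $\tilde E_{m=0}$ is computed from $\OO(1)$ moments. Let $\be_1,\ldots,\be_r$ be the unit vectors.

\begin{lemma}\label{lem:step}
There are elements $\tau_j(m)\in\mathbb R[G]$ of bounded degree, each computable in $\OO(1)$ operations, such that:
\[
\tilde E_{m+\be_j}=\tau_j(m)\tilde E_m,\qquad\norm{\tau_j(m)}_1\le\exp\frac{C}{1+m_j}.
\]
\end{lemma}
\begin{proof}
Fix a reduced word $s_{i_p}\cdots s_{i_1}$ for translation by $\nu_j$. Put $\mu_0=\lambda$ and $\mu_q=s_{i_q}\mu_{q-1}$. Let $\tau_j(m)$ be the ordered product of the corresponding factors in Eq.~\eqref{eq:int}, using the factor $1$ when $\mu_q=\mu_{q-1}$. A nontrivial factor has norm $\exp(\artanh|b|)$.

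As a function of $\lambda$, $a_{i_q}(\mu_{q-1})$ equals $\pm(\lambda,\alpha^\vee)$ plus a constant, for some $\alpha\in R_+$. Because the word is reduced, the zero set of this function separates the fundamental alcove from its translate by $-\nu_j$~\cite[\S4.5]{Hu}. Hence $(\nu_j,\alpha^\vee)\ge1$, and so $(\lambda,\alpha^\vee)\ge m_j$. For a nontrivial factor it follows that $|a_{i_q}(\mu_{q-1})|\ge\max(1,m_j-C)$. Lemma~\ref{lem:int} completes the proof.
\end{proof}

For $\ell$ a power of two, define the {\em segments} of size $\ell$ by:
\[
U_j(m,1)=\tau_j(m),\qquad U_j(m,2\ell)=U_j(m+\ell\be_j,\ell)\,U_j(m,\ell).
\]
For the dyadic cube $m+[0,\ell)^r$, define the {\em box} $F(m,\ell)\in\mathbb C[G]$ of size $\ell$ by:
\begin{equation}\label{eq:box}
F(m,1)=c_m,\qquad F(m,2\ell)=\sum_{\iota\in\{0,1\}^r}F(m+\ell\iota,\ell)\,V_\iota.
\end{equation}
Here $V_\iota$ is the product of at most $r$ segments of size $\ell$ that leads from $m$ to $m+\ell\iota$, one coordinate at a time, so that $V_\iota\tilde E_m=\tilde E_{m+\ell\iota}$. By induction:
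\[
F(m,\ell)\tilde E_m=\sum_{m'\in m+[0,\ell)^r}c_{m'}\tilde E_{m'}.
\]
The dominant sum is therefore $F(0,K)\tilde E_{m=0}$.

We call segments and boxes {\em blocks}. A block of size $2\ell$ is a sum of at most $2^r$ products of at most $r+1$ blocks of size $\ell$. A block of size $\ell$ has degree $\OO(\ell)$, since each of its terms contains at most $r\ell$ factors $\tau_j$.

Define the {\em majorant} of a block by the same recursions, with $|c_m|$ in place of $c_m$ and $\exp(C/(1+m_j))$ in place of $\tau_j(m)$. It bounds the norm of the block. Each product that occurs follows a monotone lattice path, which uses each pair $(j,m_j)$ at most once. Since $\sum_{m_j<K}(1+m_j)^{-1}=\OO(\log n)$, we obtain:
\begin{equation}\label{eq:maj}
{\rm maj}\,F(0,K)\le n^C\norm c_1,\qquad\norm{\tilde E_\lambda}_1\le n^C\quad(\lambda\in\Lambda_n).
\end{equation}
In particular $\norm\CC_2\le n^C$. Also $\norm{\CC^{-1}}_2\le\sqrt N$, because $\norm f_k\le\norm f_1$.

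\subsection{Conquer}

We evaluate Eq.~\eqref{eq:box} depth first, skip cubes on which $c$ vanishes, and compute each segment afresh when it is needed.

\begin{lemma}\label{lem:cost}
Suppose that $n_\ell$ dyadic cubes of side $\ell$ meet the support of $c$. Then the dominant sum costs $\OO(N+\sum_\ell n_\ell\,\ell^r\log2\ell)$ operations and $\OO(N)$ words. The same bounds hold for the transposed map.
\end{lemma}
\begin{proof}
The cost of a segment satisfies $t(2\ell)=2t(\ell)+\OO(\ell^r\log2\ell)$. Since $r\ge2$, this gives $t(\ell)=\OO(\ell^r\log2\ell)$. A box of size $\ell$ therefore costs $\OO(\ell^r\log2\ell)$ beyond the cost of its children. Only $\OO(1)$ blocks of each size are held at any time.

The algorithm is linear in $c$, and the segments do not depend on $c$. Its transpose runs from the root down. Each multiplication by a segment becomes a correlation, which is again computed by the FFT at the same cost.
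\end{proof}

As $n_\ell\le(K/\ell)^r$, the cost is at most $\OO(N\log^2N)$. It remains to supply the moments, for which we use a recurrence of Freudenthal type.

\begin{lemma}\label{lem:mom}
The moments $\hat\delta_\nu$ with $|\nu|\le2n$ can be computed in $\OO(N)$ operations.
\end{lemma}
\begin{proof}
The moments are $W$-invariant, they vanish outside $Q$, and $\hat\delta_0=1$. Let $\nu\in Q$ be dominant and nonzero. Since $D_\nu1=-(\rho_k,\nu)$, symmetry gives $\langle1,(D_\nu+(\rho_k,\nu))e^\nu\rangle=0$. With $p=(\nu,\alpha^\vee)$, we have $(1-e^{-\alpha})^{-1}(1-s_\alpha)e^\nu=\sum_{0\le j<p}e^{\nu-j\alpha}$. Hence:
\begin{equation}\label{eq:mom}
(\nu,\nu+2\rho_k)\,\hat\delta_\nu=-\sum_{\alpha\in R_+}k_\alpha(\alpha,\nu)S_\alpha(\nu),\qquad S_\alpha(\nu)=\sum_{0<j<p}\hat\delta_{\nu-j\alpha}.
\end{equation}
The factor on the left is positive by Theorem~\ref{thm:HO}. Use the same definition of $S_\alpha(\nu)$ for all $\nu\in Q$ and $\alpha\in R$. Then $S_\alpha(\nu)=S_\alpha(\nu-\alpha)+2\hat\delta_{\nu-\alpha}$ for $p\ge3$, while for $p\le2$ the sum has at most one term.

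Let $h(\nu)=\max_w\hgt(w\nu)$, an integer comparable to $|\nu|$. The function $j\mapsto h(\nu-j\alpha)$ is convex and piecewise linear with nonzero slopes, and it has equal values at $j=0$ and $j=p$. Thus it is smaller than $h(\nu)$ for $0<j<p$, and it takes each value at most twice. We may therefore compute all $S_\alpha(\nu)$ and $\hat\delta_\nu$ in order of increasing $h(\nu)$, at $\OO(1)$ operations each.
\end{proof}

Lemmas~\ref{lem:cost} and~\ref{lem:mom}, with Eq.~\eqref{eq:inverse}, prove part 1 of Theorem~\ref{thm:main}.

\section{Reaching the cost of the FFT}

Now fix $k$ and $A$, and let $n$ be large. Let $L=\lceil C_0\log n\rceil$, with $C_0$ chosen below, and let $\eta=L^{-r}$. Call $\lambda$ {\em interior} if $m_j\ge K/\log n$ for every $j$. The points near the walls form the $W$-invariant set:
\[
X(\eta)=\{x\in T:|1-e^\alpha(x)|\le\eta\ \hbox{ for some }\alpha\in R\}.
\]
On $\Gamma_M$, the character $e^\alpha$ is equidistributed over a group of roots of unity of order comparable to $M$. Hence, for every $\eta'>0$:
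\begin{equation}\label{eq:count}
\#\left(\Gamma_M\cap X(\eta')\right)=\OO\left((\eta'+M^{-1})M^r\right).
\end{equation}
Put $M_\ell=C_1\ell$, where $C_1$ is a large power of two. We require that blocks of size $\ell$ have degree at most $M_\ell/8$ in each $\theta_j$, and that values on $\Gamma=\Gamma_{M_K}$ determine Fourier coefficients on $\Lambda_n$. The dominant sum is split as in Table~\ref{tab}.

\begin{table}[h]
\caption{The three parts of a dominant sum. Each costs $\OO(N\log N)$ operations.}
\label{tab}
\begin{center}
\begin{tabular}{lll}
\hline
Weights & Points & Method\\
\hline
not interior & all & exact recursion on few boxes\\
interior & $\Gamma\cap X(\eta)$ & recursion on values at few points\\
interior & $\Gamma\setminus X(\eta)$ & $\OO(1)$ FFTs\\
\hline
\end{tabular}
\end{center}
\end{table}

The first part needs nothing new. For the weights that are not interior, we have $n_\ell\,\ell^r=\OO(K^{r-1}\ell+K^r/\log n)$. Lemma~\ref{lem:cost} then gives the cost $\OO(N\log N)$.

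\subsection{Points near the walls}

The product in Eq.~\eqref{eq:prod} can be formed pointwise on any $W$-invariant set. To pass from one grid to the next, we use windowed interpolation, as in the nonuniform FFT~\cite{DR}.

\begin{lemma}\label{lem:interp}
Let $M\ge16L$ be a multiple of $8$ and let $x\in T$. There are weights of total modulus at most $3^r$, supported on $\OO(L^r)$ points of $\Gamma_M$ within distance $\OO(L/M)$ of $x$, with the following property. They reproduce $p(x)$ with error at most $3^r4^{-L}\max_T|p|$ for every $p$ of degree at most $M/8$ in each $\theta_j$.
\end{lemma}
\begin{proof}
We work in one variable and then take tensor products. Let $q=\lfloor M/(8L)\rfloor$ and:
\[
\phi(\theta)=\left(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\right)^{2L}.
\]
This polynomial has degree at most $M/8$. It satisfies $0\le\phi\le\phi(0)=1$, and $\phi\le4^{-L}$ for $2\pi/q\le|\theta|\le\pi$. Let $\Phi_d(\theta)=\sum_{|j|<d}(1-|j|/d)e^{\ii j\theta}\ge0$ be the Fej\'er kernel, and let $V=2\Phi_{M/2}-\Phi_{M/4}$. The function $y\mapsto p(y)\phi(x-y)$ has degree at most $M/4$, so summing over the $M$ equispaced points gives:
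\[
p(x)=\frac1M\sum_yp(y)\phi(x-y)V(x-y),\qquad\frac1M\sum_y|V(x-y)|\le3.
\]
Discard the terms in which some coordinate of $x-y$ exceeds $2\pi/q$ in modulus.
\end{proof}

\begin{lemma}\label{lem:thin}
For any fixed $A'$ and a suitable $C_0$, a dominant sum can be evaluated on $\Gamma\cap X(\eta)$ with error at most $n^{-A'}\norm c_1$, in $\OO(N\log N)$ operations and $\OO(N)$ words.
\end{lemma}
\begin{proof}
Let $\ell_1$ be the least power of two with $\ell_1\ge L^{r+1}$. Blocks of size at most $\ell_1$ are computed exactly. A block of size $\ell\ge\ell_1$ is represented by the values of its components on:
\[
X_\ell=\Gamma_{M_\ell}\cap X(\eta+C_2L/\ell).
\]
For $\ell=\ell_1$ these values come from an FFT. To form a block of size $2\ell$, interpolate its constituents to $X_{2\ell}$ by Lemma~\ref{lem:interp} and multiply pointwise. If the constant $C_2$ is large enough, the stencils of points of $X_{2\ell}$ lie in $X_\ell$. At the root, apply $F(0,K)$ to $\tilde E_{m=0}$ pointwise on $X_K\supseteq\Gamma\cap X(\eta)$.

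The whole recursion contains $\OO((K/\ell)^r)$ blocks of size $\ell$. Indeed, there are at most $(K/\ell)^r$ boxes, and the number of segments is $\OO(\sum_{\ell'\ge\ell}(K/\ell')^r\ell'/\ell)$, where the sum is geometric. The exact levels therefore cost $\OO(N\log^2\ell_1)=\OO(N(\log\log n)^2)$. By Eq.~\eqref{eq:count}, each later level costs:
\[
\OO\left((K/\ell)^r\,(\eta+L/\ell)\ell^r\,L^r\right)=\OO(N).
\]
Tables of the sets $X_\ell$ take $\OO(N)$ operations and words in total.

Measure a block of size $\ell$ in the norm $\sum_w\max_{X_\ell}|\tau_w|$. This norm is submultiplicative and is at most $\norm\tau_1$. Let $\varepsilon_\ell$ be the largest ratio of error to majorant among blocks of size $\ell$. After interpolation the ratio is at most $\varepsilon'=3^r(\varepsilon_\ell+4^{-L})$. After the products it is at most $(1+\varepsilon')^{r+1}-1$. Hence, while the ratios are small:
\begin{equation}\label{eq:err}
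\varepsilon_{2\ell}\le C(\varepsilon_\ell+4^{-L}),
\end{equation}
with $C$ depending only on $r$. There are $\OO(\log n)$ levels, so $\varepsilon_K\le n^C4^{-L}$. The result follows from Eq.~\eqref{eq:maj} when $C_0$ is large.
\end{proof}

\subsection{Points away from the walls}

In this subsection, $\OO^*$ hides constant powers of $\log n$. Let $\lambda$ be interior, so that $\lambda^\sharp=\lambda+\rho_k$, and put:
\[
d_w=\hgt(\lambda^\sharp-w\lambda^\sharp),\qquad w\in W.
\]
If $w\ne1$, then $w\lambda\le s_j\lambda$ for some $j\ge1$, and so $d_w\ge K/\log n-C$. The vector $y(\lambda)=(1/d_w)_{w\ne1}$ is therefore $\OO^*(1/n)$.

\begin{theorem}\label{thm:asy}
Fix a positive integer $J$. There are $\OO(1)$ functions $g_{v,p}=\OO^*(1)$, indexed by $v\in W$ and multi-indices $p$ and independent of $\lambda$, such that:
\begin{equation}\label{eq:asy}
E_\lambda(x)=\sum_{v,p}g_{v,p}(x)\,y(\lambda)^p\,e^\lambda(vx)+\OO^*\left(n^{-J}\norm{E_\lambda}_1\right),
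\end{equation}
uniformly for interior $\lambda$ and $x\in T\setminus X(\eta)$. Their values on $\Gamma\setminus X(\eta)$ can be computed to any fixed inverse-polynomial accuracy in $\OO(N\log N)$ operations and $\OO(N)$ words.
\end{theorem}
\begin{proof}
We work on the rays $z=x+t\zeta$, $t\ge0$, with $x\notin X(\eta)$, and write $\partial=\partial_\zeta$. On these rays, $\eta/2\le|1-e^{-\gamma}|\le2$ and $|u_\gamma|\le2e^{-t}/\eta$ for $\gamma\in R_+$. Thus $\Theta=\prod_{\gamma\in R_+}(1-e^{-\gamma})^{k_\gamma}$, defined with principal branches, satisfies $\Theta^{\pm1}=\OO^*(1)$.

{\em A first-order system.} Put $Y_w=\Theta\,e^{-\lambda}\,(wE_\lambda)$. The operator in Eq.~\eqref{eq:conj}, with $\xi=\zeta$, has the eigenfunction $wE_\lambda$ with eigenvalue $\hgt(w\lambda^\sharp)$. Using Eq.~\eqref{eq:t} and $\partial\log\Theta=\sum_{\gamma\in R_+}k_\gamma\hgt(\gamma)u_\gamma$, we find:
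\begin{equation}\label{eq:KZ}
\partial Y_w=-d_wY_w+(BY)_w,\qquad(BY)_w=\sum_{\gamma\in R_+}k_\gamma\hgt(\gamma)(u_\gamma+\chi_{\gamma,w})Y_{s_\gamma w},
\end{equation}
where $\chi_{\gamma,w}$ is $1$ if $\gamma\in wR_+$ and $0$ otherwise. All exponents of $wE_\lambda$ are at most $\lambda$. Since $\lambda$ is regular and dominant, $e^\lambda$ itself occurs only for $w=1$. Consequently:
\begin{equation}\label{eq:Y}
\lim_{t\to\infty}Y_1=1,\qquad Y_w=\OO^*\left(e^{-t}\norm{E_\lambda}_1\right)\quad(w\ne1).
\end{equation}

{\em An approximate solution of the adjoint system.} Let $(Ig)(z)=-\int_0^\infty g(z+t\zeta)\,{\rm d}t$. Let $\AAA$ be the smallest linear space that contains $1$ and is closed under the maps $g\mapsto u_\gamma g$, $g\mapsto\partial g$ and $g\mapsto I(u_\gamma g)$. Note that $\partial u_\gamma=-\hgt(\gamma)u_\gamma(1+u_\gamma)$. By induction, each fixed element of $\AAA$ is $\OO^*(1)$ on the rays.

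Since $\chi_{\gamma,s_\gamma}=0$, we have $(B^\top\psi)_1=\sum_\gamma k_\gamma\hgt(\gamma)u_\gamma\psi_{s_\gamma}$, which does not involve $\psi_1$. Start from $\psi^{(0)}_1=1$ and $\psi^{(0)}_w=0$ for $w\ne1$, and define:
\[
\psi_w^{(j+1)}=\frac1{d_w}\left(\partial\psi^{(j)}+B^\top\psi^{(j)}\right)_w\quad(w\ne1),\qquad\psi_1^{(j+1)}=-I\left((B^\top\psi^{(j+1)})_1\right).
\]
Each component of $\psi^{(j)}$ is a homogeneous polynomial of degree $j$ in $y(\lambda)$. Its coefficients lie in $\AAA$ and do not depend on $\lambda$. Let $\psi=\sum_{j=0}^J\psi^{(j)}$. The residual $\partial\psi_w-d_w\psi_w+(B^\top\psi)_w$ vanishes for $w=1$. For $w\ne1$ it telescopes to $d_w\psi_w^{(J+1)}=\OO^*(n^{-J})$. By Eq.~\eqref{eq:KZ}:
\[
\partial\sum_{w\in W}\psi_wY_w=\sum_{w\ne1}d_w\psi_w^{(J+1)}Y_w.
\]
Integrate along the ray, using Eq.~\eqref{eq:Y} and $\psi_1\to1$. This gives:
\[
\sum_{w\in W}\psi_w(x)Y_w(x)=1+\OO^*\left(n^{-J}\norm{E_\lambda}_1\right).
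\]

{\em Solving for $E_\lambda$.} The complement of $X(\eta)$ is $W$-invariant, so we may replace $x$ by $vx$ for each $v\in W$:
\[
\sum_{w\in W}\psi_w(vx)\,E_\lambda(w^{-1}vx)=\frac{e^\lambda(vx)}{\Theta(vx)}+\OO^*\left(n^{-J}\norm{E_\lambda}_1\right).
\]
This is a square linear system for the values of $E_\lambda$ on the orbit $Wx$. Its matrix is the identity plus a matrix $Z=\OO^*(1/n)$ whose entries are polynomials in $y(\lambda)$. Replacing the inverse by $\sum_{j=0}^J(-Z)^j$ proves Eq.~\eqref{eq:asy}. Each $g_{v,p}(x)$ is $\Theta(vx)^{-1}$ times a fixed polynomial in the values on $Wx$ of finitely many elements of $\AAA$.

{\em Evaluation.} The factors of $\Theta$ take only $\OO(n)$ values on $\Gamma$, so it suffices to evaluate a fixed $g\in\AAA$. For $t>0$ it has an expansion $g=\sum_{\mu\in Q_+}\hat g_\mu e^{-\mu}$. On the coefficients, multiplication by $u_\gamma$ is a running sum in the direction $\gamma$, while $\partial$ and $I$ multiply and divide by $-\hgt\mu$. Hence $|\hat g_\mu|\le C(1+\hgt\mu)^C$, and the coefficients with $\hgt\mu\le n$ cost $\OO(N)$ operations.

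For fixed $q$, the $q^{\rm th}$ forward difference of $t\mapsto g(x+t\zeta)$ with step $n^{-1/2}$ is $\OO^*(n^{-q/2})$. Solving for the term $t=0$ gives:
\[
g(x)=\sum_{\mu\in Q_+}\hat g_\mu\left[1-\left(1-\exp(-n^{-1/2}\hgt\mu)\right)^q\right]e^{-\mu}(x)+\OO^*(n^{-q/2}).
\]
The terms with $\hgt\mu>n$ contribute $\OO(n^Ce^{-\sqrt n})$. One FFT sums the others on all of $\Gamma$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
Eq.~\eqref{eq:int} provides all the norms $\norm{E_\lambda}_k$ in $\OO(N)$ operations, and $1/\norm{E_\lambda}_k\le\norm{\tilde E_\lambda}_1\le n^C$. By Theorem~\ref{thm:asy}, the interior part of a dominant sum equals, on $\Gamma\setminus X(\eta)$:
\[
\sum_{v,p}g_{v,p}(x)\sum_{\lambda\ {\rm interior}}\frac{c_\lambda\,y(\lambda)^p}{\norm{E_\lambda}_k}\,e^\lambda(vx)+\OO^*\left(n^{C-J}\norm c_1\right).
\]
The exponent $C$ comes from Eq.~\eqref{eq:maj} and does not depend on $J$. For each $p$, the inner sum is one FFT. Lemma~\ref{lem:thin} supplies the values on the rest of $\Gamma$, and an inverse FFT returns the Fourier coefficients. We then add the exactly computed contribution of the other weights.

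With $J$, $q$ and $C_0$ large, this applies a matrix $\hat\CC$ with $\|\hat\CC-\CC\|_2\le N^{-A-1}$. The algorithm is linear in $c$. Transposing it stage by stage, as in Lemma~\ref{lem:cost}, applies $\hat\CC^\top$ with the same cost and storage. Since $\norm\MM_2\le N$, Eq.~\eqref{eq:inverse} gives $\|\hat\CC^\top\MM-\CC^{-1}\|_2\le N^{-A}$.
\end{proof}

\section{Rounding errors}

Bounding each of the $\OO(\log n)$ levels by a power of $n$ would give a superpolynomial estimate. The majorants avoid this loss.

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:main}]
We show that rounding changes the result by at most $n^C\epm\norm c_2$, provided that $\epm\le n^{-C}$. As usual, $k$ and the values of elementary functions are assumed correct to working precision. The FFT has normwise relative error $\OO(\epm\log n)$~\cite[Chap.~24]{Hi}.

{\em The steps.} For fixed $k$, the numbers $|b|$ are bounded away from $1$ and their denominators are bounded away from $0$. Each $\tau_j(m)$ is thus computed with error $\OO(\epm)$. So are the initial polynomials and the coefficients in the first two reductions. Each norm $\norm{E_\lambda}_k$ is a product of $\OO(n)$ factors with relative errors $\OO(\epm)$.

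{\em The recursion.} One product, interpolation or evaluation of blocks commits an error of at most $n^C\epm$ times the product of the norms of its arguments. Measured against the majorants, the errors therefore obey Eq.~\eqref{eq:err} with $n^C\epm$ in place of $4^{-L}$. This holds in the norm $\norm\cdot_1$ on exact levels, and in the norm of Lemma~\ref{lem:thin} on the others. The final ratio is at most $n^C\epm$ for a larger $C$, and Eq.~\eqref{eq:maj} applies.

{\em The transposed recursion.} The segments are computed in the same way. The linear map from a box to its parent has norm at most a constant times the majorant of $V_\iota$. Along any chain of boxes, the product of these bounds is at most $n^C$, because the chain has length $\OO(\log n)$ and follows a monotone path. The transposed maps have the same norms on the dual spaces. Hence all intermediate vectors are at most $n^C\norm c_2$, and each of the polynomially many local errors is amplified by at most $n^C$.

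{\em The moments.} We argue as in Gangolli's estimate for the Harish-Chandra series~\cite{Ga}. Let $\varepsilon(h)$ be the largest error among moments with $h(\nu)=h$. In Eq.~\eqref{eq:mom}, we have $(\nu,\nu+2\rho_k)\ge h^2/C$ and $|(\alpha,\nu)|\le Ch$, and each sum $S_\alpha(\nu)$ meets each lower level at most twice. Since $|\hat\delta_\nu|\le1$, as long as the errors are at most $1$:
\[
\varepsilon(h)\le\frac Ch\sum_{h'<h}\varepsilon(h')+n^C\epm.
\]
It follows that $\sum_{h'\le h}\varepsilon(h')\le hn^C\epm\prod_{h'\le h}(1+C/h')$, which is a power of $n$ times $\epm$.

{\em The remaining stages.} There are $\OO(1)$ of them. Each is an FFT, a running sum, or a pointwise operation on polynomially bounded quantities. Divisors, and the bases of the powers in $\Theta$, have modulus at least $n^{-C}$. Each stage therefore amplifies errors by at most a power of $n$.
\end{proof}

\section{Discussion}

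For fixed parameters and inverse-polynomial accuracy, the two non-separable classes in Koornwinder's list can be transformed with the asymptotic cost of a two-dimensional FFT. Theorem~\ref{thm:main} gives the same conclusion for Jack polynomials in a fixed number of variables, with a fixed positive parameter, regarded as functions on the torus of $A_r$. It also covers zonal functions on a fixed simply connected irreducible compact symmetric space of rank at least two. In that case $N\asymp n^r$ is governed by the rank of the space and not by its dimension.

The results are asymptotic, and we report no implementation. The constants grow with $|W|$, and in part 2 they also grow with $A$. The exact algorithm is much the simpler of the two. On the deltoid, its blocks are six-tuples of bivariate trigonometric polynomials.

The operation count of the exact algorithm is uniform in $k$, but our bound on the required precision is not. The factors in Eq.~\eqref{eq:int} are hyperbolic rotations, whereas the layers of~\cite{Sl17} are linked by orthogonal Givens rotations. We do not know whether a quasi-linear transform in higher rank can remain stable when $k$ grows in proportion to $n$. Macdonald and Koornwinder's $q$-polynomials have analogous intertwiners, and we expect Section~\ref{sec:dac} to extend to them, but we have not proved this.

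\begin{thebibliography}{99}
\bibitem{AR} B.~K. Alpert and V.~Rokhlin. A fast algorithm for the evaluation of Legendre expansions. {\em SIAM J. Sci. Stat. Comput.}, 12:158--179, 1991.
\bibitem{BSS} A.~Bostan, B.~Salvy, and \'E.~Schost. Fast conversion algorithms for orthogonal polynomials. arXiv:0804.2373, 2008.
\bibitem{BPY} J.~Bremer, Q.~Pang, and H.~Yang. Fast algorithms for the multi-dimensional Jacobi polynomial transform. arXiv:1901.07275, 2019.
\bibitem{Ch} I.~Cherednik. A unification of Knizhnik--Zamolodchikov and Dunkl operators via affine Hecke algebras. {\em Invent. Math.}, 106:411--431, 1991.
\bibitem{DS} C.~De~Sa, A.~Gu, R.~Puttagunta, C.~R\'e, and A.~Rudra. A two-pronged progress in structured dense matrix vector multiplication. arXiv:1611.01569, 2016.
\bibitem{DHR} J.~R. Driscoll, D.~M. Healy, and D.~N. Rockmore. Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. {\em SIAM J. Comput.}, 26:1066--1099, 1997.
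\bibitem{DES} I.~Dumitriu, A.~Edelman, and G.~Shuman. MOPS: Multivariate orthogonal polynomials (symbolically). arXiv:math-ph/0409066, 2004.
\bibitem{DR} A.~Dutt and V.~Rokhlin. Fast Fourier transforms for nonequispaced data. {\em SIAM J. Sci. Comput.}, 14:1368--1393, 1993.
\bibitem{Ga} R.~Gangolli. On the Plancherel formula and the Paley--Wiener theorem for spherical functions on semisimple Lie groups. {\em Ann. of Math.}, 93:150--165, 1971.
\bibitem{HT} N.~Hale and A.~Townsend. A fast, simple, and stable Chebyshev--Legendre transform using an asymptotic formula. {\em SIAM J. Sci. Comput.}, 36:A148--A167, 2014.
\bibitem{HS} G.~Heckman and H.~Schlichtkrull. {\em Harmonic Analysis and Special Functions on Symmetric Spaces}. Academic Press, 1994.
\bibitem{Hi} N.~J. Higham. {\em Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.
\bibitem{Hu} J.~E. Humphreys. {\em Reflection Groups and Coxeter Groups}. Cambridge University Press, 1990.
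\bibitem{KS} F.~Knop and S.~Sahi. A recursion and a combinatorial formula for Jack polynomials. {\em Invent. Math.}, 128:9--22, 1997.
\bibitem{Ko} T.~Koornwinder. Two-variable analogues of the classical orthogonal polynomials. In {\em Theory and Application of Special Functions}, pages 435--495. Academic Press, 1975.
\bibitem{LSX} H.~Li, J.~Sun, and Y.~Xu. Discrete Fourier analysis, cubature, and interpolation on a hexagon and a triangle. {\em SIAM J. Numer. Anal.}, 46:1653--1681, 2008.
\bibitem{Ma} A.~Matsuo. Integrable connections related to zonal spherical functions. {\em Invent. Math.}, 110:95--121, 1992.
\bibitem{Op89} E.~M. Opdam. Some applications of hypergeometric shift operators. {\em Invent. Math.}, 98:1--18, 1989.
\bibitem{Op95} E.~M. Opdam. Harmonic analysis for certain representations of graded Hecke algebras. {\em Acta Math.}, 175:75--121, 1995.
\bibitem{PR} M.~P\"uschel and M.~R\"otteler. Algebraic signal processing theory: Cooley--Tukey type algorithms on the 2-D hexagonal spatial lattice. {\em Appl. Algebra Engrg. Comm. Comput.}, 19:259--292, 2008.
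\bibitem{RT} V.~Rokhlin and M.~Tygert. Fast algorithms for spherical harmonic expansions. {\em SIAM J. Sci. Comput.}, 27:1903--1928, 2006.
\bibitem{RM} B.~N. Ryland and H.~Z. Munthe-Kaas. On multivariate Chebyshev polynomials and spectral approximations on triangles. In {\em Spectral and High Order Methods for Partial Differential Equations}, pages 19--41. Springer, 2011.
\bibitem{Sa} S.~Sahi. A new formula for weight multiplicities and characters. {\em Duke Math. J.}, 101:77--84, 2000.
\bibitem{Se} B.~Seifert. FFT and orthogonal discrete transform on weight lattices of semi-simple Lie groups. arXiv:1901.06254, 2019.
\bibitem{Sl18} R.~M. Slevinsky. On the use of Hahn's asymptotic formula and stabilized recurrence for a fast, simple, and stable Chebyshev--Jacobi transform. arXiv:1602.02618, 2016.
\bibitem{Sl17} R.~M. Slevinsky. Conquering the pre-computation in two-dimensional harmonic polynomial transforms. arXiv:1711.07866, 2017.
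\bibitem{Sl19} R.~M. Slevinsky. Fast and backward stable transforms between spherical harmonic expansions and bivariate Fourier series. {\em Appl. Comput. Harmon. Anal.}, 47:585--606, 2019.
\bibitem{YFO} J.~Yao, M.~Fasondini, and S.~Olver. A sparse spectral method on a class of domains bounded by planar algebraic curves. arXiv:2606.24423, 2026.
\end{thebibliography}

\appendix

\section{The intertwining relation for admissible multiplicities}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Let $\bar s_i$ be the linear part of $s_i$. We first show that:
\begin{equation}\label{eq:comm}
s_iD_{\bar s_i\xi}s_i=D_\xi+\kappa_i(\alpha_i,\xi)s_i+\begin{cases}(\alpha_0,\xi),&i=0,\\0,&i\ge1.\end{cases}
\end{equation}
For $i\ge1$, this follows from Eq.~\eqref{eq:conj} and $t_{-\gamma}-t_\gamma=k_\gamma(\gamma,\xi)s_\gamma$, since $s_i$ changes the sign of only those positive roots that are multiples of $\alpha_i$.

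For $i=0$, we have $s_0=e^\beta s_\beta=s_\beta e^{-\beta}$. The root $\beta$ is dominant, so $s_\beta R_+$ arises from $R_+$ by negating the roots $\gamma$ with $(\beta,\gamma)>0$. It is also short, so $(\beta,\gamma^\vee)=1$ for each such $\gamma\ne\beta$. Conjugation by $e^\beta$ sends $\partial_\xi$ to $\partial_\xi-(\beta,\xi)$ and $s_\gamma$ to $e^{(\beta,\gamma^\vee)\gamma}s_\gamma$. We use Eq.~\eqref{eq:t} and $e^\gamma u_\gamma=1+u_\gamma$. The conjugation fixes $t_\gamma$ when $(\beta,\gamma)=0$. It sends $t_{-\gamma}$ to $t_\gamma$ when $(\beta,\gamma^\vee)=1$, and it sends $t_{-\beta}$ to $t_\beta-k_\beta(\beta,\xi)s_0$. Together with Eq.~\eqref{eq:conj}, this proves Eq.~\eqref{eq:comm}.

Suppose that $a_i(\lambda)>0$, and write $a=a_i(\lambda^\sharp)$. By Eq.~\eqref{eq:comm}:
\[
D_\xi s_iE_\lambda=(s_i(\lambda^\sharp),\xi)\,s_iE_\lambda-\kappa_i(\alpha_i,\xi)E_\lambda.
\]
Since $\lambda^\sharp-s_i(\lambda^\sharp)=a\alpha_i$, the polynomial $H=(as_i+\kappa_i)E_\lambda$ satisfies $D_\xi H=(s_i(\lambda^\sharp),\xi)H$. The exponential $e^{s_i\lambda}$ does not occur in $E_\lambda$. For $i\ge1$ this is because $\lambda\prec s_i\lambda$, and for $i=0$ it is because $|s_0\lambda|^2=|\lambda|^2+a_0(\lambda)|\beta|^2$. Thus the coefficient of $e^{s_i\lambda}$ in $H$ is $a$.

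For small $k>0$, we have $a\ne0$, and $\mu^\sharp$ is uniformly close to $\mu$ for all $\mu\in P$. The only $E_\mu$ that can occur in $H$ is therefore $E_{s_i\lambda}$, and so:
\[
(s_i\lambda)^\sharp=s_i(\lambda^\sharp),\qquad aE_{s_i\lambda}=(as_i+\kappa_i)E_\lambda.
\]
By analyticity, both identities hold for every admissible $k$. As $s_i$ is unitary and $E_{s_i\lambda}\perp E_\lambda$, we get:
\begin{equation}\label{eq:norm}
a^2\norm{E_{s_i\lambda}}_k^2=(a^2-\kappa_i^2)\norm{E_\lambda}_k^2.
\end{equation}

Now $a$ is an affine function of $k$, equal to $a_i(\lambda)\ne0$ at $k=0$. Suppose that it vanished at an admissible $k$. By Eq.~\eqref{eq:norm}, the nonzero linear form $\kappa_i$ would then vanish on an open piece of a hyperplane that misses the origin, which is impossible. Hence $a\ne0$, and Eq.~\eqref{eq:norm} gives $|b|<1$ and Eq.~\eqref{eq:int}.

Replacing $\lambda$ by $s_i\lambda$ changes the sign of $b$, and $(s_i+b)(s_i-b)=1-b^2$. This settles the case $a_i(\lambda)<0$. Finally, for fixed $k$, the difference $a_i(\lambda^\sharp)-a_i(\lambda)$ takes finitely many values. Since $a_i(\lambda)$ is a nonzero integer and $|b|<1$ in every case, the bound on $\artanh|b|$ follows.
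\end{proof}

\end{document}
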